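# Polylogarithmic Slack in Range Makes Two the Approximation Threshold for Connected Unlabeled Multi-agent Pathfinding on Bounded-degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In $r$-Connected Unlabeled Multi-agent Pathfinding ($r$CUMAPF), interchangeable agents move on a graph $G=(V,E)$ and must stay connected through links of length at most $r$. Minimizing the makespan was recently shown to be NP-hard even for large $r$. We determine the best possible approximation ratio when the range has slack. Suppose that $G$ has bounded degree and that the initial and target configurations are already connected at range $q$. For every $\varepsilon>0$, if $r\ge Cq\log|V|$ with $C$ depending on $\varepsilon$ and the degree, we compute in expected polynomial time a plan whose makespan is at most $2+\varepsilon$ times the optimum *without* any proximity constraint. Conversely, achieving ratio $2-\varepsilon$ is NP-hard, even when $q=1$, the maximum degree is $3$, and $r\ge|V|^{1/4}$.

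## 1 Introduction

*Multi-Agent Pathfinding* (MAPF) asks for collision-free motions that bring a team of agents to their targets on a graph. For interchangeable agents, a plan of minimum length, or *makespan*, can be found by maximum flow (Yu and LaValle 2013). Such a plan may scatter the agents, which is unacceptable when they depend on short-range communication. In $r$CUMAPF, the agents must therefore remain connected at every step, where two agents are linked if their distance is at most $r$.

This requirement destroys tractability. Fekete et al. (2021) prove NP-hardness for $r=1$. Suzuki and Okumura (2026b) extend it to $2\le r=O(|V|^{1-\varepsilon})$ on graphs of maximum degree $3$, and they exclude approximation ratios below $3/2$. They also observe that the available suboptimal algorithms handle only $r=1$.

Their reduction distinguishes makespan $2$ from makespan at least $3$, using configurations whose links are already stretched to the full range. It does not tell us how much time a loose constraint really costs. Consider a team that starts and ends in close formation but has a much longer communication range. *How much slower must it be in order to stay connected, and how close to the optimum can an efficient planner get?*

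### Our Contribution

On bounded-degree graphs, both answers are a factor of two. Let $S$ and $T$ be the initial and target configurations. Let $\mathrm{OPT}_r$ be the optimal makespan of $r$CUMAPF, and let $\tau\le\mathrm{OPT}_r$ be the optimal makespan without the proximity constraint.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1$, let $G$ have maximum degree $\Delta$, let $S$ and $T$ be $q$-connected, and let*
$$r\ge c\,\varepsilon^{-6}\Delta^2 q\log|V|.$$
*Then a valid plan for $r$CUMAPF with makespan at most $(2+\varepsilon)\tau$ exists and can be computed in expected polynomial time.*

**Theorem 2.** *For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $\mathrm{OPT}_r=\tau$ from $\mathrm{OPT}_r>(2-\varepsilon)\tau$, even if $G$ has maximum degree $3$ and both $S$ and $T$ induce paths. This holds for every fixed $r\ge20$, and also for instances with $r\ge|V|^{1/4}$.*

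Theorem 1 assumes no geometry, and $S$ and $T$ may overlap or fill most of the graph. It also yields a $(2+\varepsilon)$-approximation for *every* bounded-degree instance if the plan may exceed the range by a logarithmic factor (Corollary 2). Neither the slack nor the dependence on the degree can be dropped altogether (Proposition 1).

The algorithm spends about $\tau$ steps extending chains of agents from $S$ to $T$, and about $\tau$ steps pulling them into $T$. There are too few agents to put a chain on every trajectory of an optimal unconstrained plan, so we sample the trajectories. The main difficulty is that almost all the transport must happen while the chains are being extended and pulled in, and a fully occupied region has no room to absorb sampling errors.

**Open problems and future work.** We do not know whether the factor $\log|V|$ in Theorem 1 is necessary, and we have not optimized the dependence on $\varepsilon$ and $\Delta$. Theorem 2 compares plans of the same range. It leaves open whether a plan with enlarged range can beat ratio $2$ against the optimum for the original range.

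**Paper organization.** Section 2 gives definitions and Section 3 discusses related work. Section 4 proves Theorem 1. Section 5 proves Theorem 2 and derives the consequences.

## 2 Preliminaries

### 2.1 Notation

The graph $G=(V,E)$ is finite, simple, undirected and connected. A vertex set is *connected* if it induces a connected subgraph. For $x:V\to\mathbb R$ and $U\subseteq V$, we write $x(U)=\sum_{v\in U}x(v)$, and $x|_U$ for the function equal to $x$ on $U$ and zero elsewhere. For $x\ge0$, we call its values *mass* and write $|x|=x(V)$. Indicator functions are $\mathbf 1_U$ and $\mathbf 1_v$. Inequalities between functions are pointwise. The notation $O(\cdot)$ hides absolute constants and bounds absolute values.

### 2.2 Problem Definition

**Proximity constraint.** A *configuration* is a set of $n$ vertices. A vertex set is *$r$-connected* if joining every two of its vertices at distance at most $r$ in $G$ yields a connected graph.

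**Problem formulation.** A *plan* is a sequence of configurations $S=Q_0,\dots,Q_m=T$, and $m$ is its makespan. In each step, every agent waits or moves to a neighbor. No two agents may share a vertex or swap along an edge. A plan is *valid* for $r$CUMAPF if every $Q_t$ is $r$-connected.

Swaps can be ignored, since making both agents wait gives the same configurations. If $S$ and $T$ are $q$-connected, a configuration within $t$ steps of either end of a plan is $(q+2t)$-connected.

## 3 Related Work

The closest algorithmic result is due to Fekete et al. (2021). They obtain a constant-factor approximation for $r=1$ on the empty grid when both configurations have sufficiently large *scale*, meaning that they are unions of large squares. Their algorithm maintains connectivity with a temporary scaffold. Our chains serve the same purpose, and slack in the range plays the role of scale. On general graphs with $r=1$, the PULL algorithm of Suzuki and Okumura (2026a) has makespan at most $\mathrm{diam}(G)+n-1$, but may take a linear number of steps when the optimum is $2$. We use its basic move in Lemma 2.

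For labeled agents, Tateo et al. (2018) prove PSPACE-hardness when movement and communication are given by separate graphs, and Fioravantes et al. (2024) give parameterized algorithms.

We also use the time-expanded network of Yu and LaValle (2013), averaging of flows over time in the spirit of Fleischer and Skutella (2007), and a rounding theorem of Bansal (2019). The control of prefix sums in Lemma 4 follows the classical argument for the discrepancy of permutations (Bohus 1990).

## 4 Proof of Theorem 1

Throughout this section, $S$ and $T$ are $q$-connected.

### 4.1 Tools

**Lemma 1.** *Let $X\subseteq V$ be $q$-connected and let $s_0\in X$.*

1. *There is a tree in $G$, rooted at $s_0$, whose vertices are partitioned into* pieces, *one for each $s\in X$. The piece of $s$ is a path of at most $q$ vertices leading from $s$ toward the root.*
2. *For any integer $1\le b\le|X|$, the set $X$ can be partitioned into* groups *of between $b$ and $3b$ vertices. Each group has a connected* hull *of at most $3qb$ vertices. The hull consists of the members' pieces and at most one further piece, which is adjacent to a member's piece. Every vertex lies in at most $q\Delta+1$ hulls.*

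*Proof.* Start with the piece $\{s_0\}$. Repeatedly take a vertex of $X$ outside the tree that is nearest to it, and attach it by a shortest path. This path has length at most $q$ and no inner vertex in $X$. Its new vertices form a piece.

The pieces form a rooted tree with at most $q\Delta$ children per node. While more than $3b$ nodes remain, take a lowest node $p$ whose subtree has more than $b$ nodes. Remove child subtrees of $p$ until at least $b$ nodes are removed; fewer than $2b$ are. They form a group, whose hull also includes $p$. The final remainder is the last group. A piece lies in the hull of its own group and in at most one more hull per child. ∎

**Lemma 2.** *If $r\ge2q$, a valid plan with makespan at most $\tau+3qn$ can be computed in polynomial time.*

*Proof.* Choose $s_0\in S$ and $t_0\in T$ at distance at most $\tau$, and take the tree of Lemma 1 for $S$. In each step, process the agents from the root downward, moving each to its parent vertex if that vertex is free. Afterward, the parent of every formerly occupied vertex is occupied.

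Call a vertex *live* if it has an occupied descendant, itself included. Every live vertex has such a descendant within distance $q-1$. Initially this follows from the pieces. Later, a free live vertex has a child that was live one step earlier, and the parent of that child's witness is now occupied. Live vertices form a subtree, so all configurations are $(2q-1)$-connected. A topmost free live vertex becomes permanently occupied within $q$ steps. Hence $qn$ steps lead to a connected configuration $S'\ni s_0$. Define $T'\ni t_0$ in the same way.

List a shortest $s_0$–$t_0$ path up to its first vertex in $T'$, followed by the rest of $T'$ in a connected order. Process the list, skipping occupied vertices. Let $Q$ be the current configuration and $v$ the next vertex. Let $U$ consist of $v$ and the earlier listed vertices of $T'$. Extend a spanning tree of $G[U]$ to one of $G[Q\cup\{v\}]$. Since $|U|\le n$, this tree has a leaf outside $U$. Shifting the agents along the path from that leaf to $v$ takes one step, preserves connectivity, and leaves $U$ occupied. We reach $T'$ within $\tau+n$ steps, and then reverse the contraction of $T$. ∎

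**Fractional plans.** A *flow* assigns nonnegative amounts to directed edges. At each vertex, its *effect* is inflow minus outflow, and its *load* is the larger of the two. A *fractional plan* is a sequence of functions $x_t:V\to[0,1]$ such that $x_{t+1}-x_t$ is the effect of a flow with outflow at most $x_t$.

Fractional plans are exactly the fractional flows in the time-expanded network with unit vertex capacities. They can be reversed and averaged, and their supports move by distance at most one per step. We will use the following fact repeatedly.

> **Tree routing.** Order a connected set $N$ by a preorder of a spanning tree. If a function supported on $N$ has total zero and prefix sums $O(F)$, then it is the effect of an acyclic flow in $N$ with load $O(\Delta F)$.

Indeed, every subtree is an interval of the order, so every tree edge carries $O(F)$.

A fractional plan of length $m\ge4q$ from $\mathbf 1_S$ to $\mathbf 1_T$ is *$\rho$-dense* if it has connected *cores* $C_t$, for $2q\le t\le m-2q$, such that:

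- the cores first grow and then shrink under inclusion;
- $x_t\ge\rho$ on $C_t$;
- the support of $x_t$ is within distance $1$ of $C_t$.

**Lemma 3.** *Let $1/\delta$ be a positive integer and $D=\lceil c_0/(\delta\rho)\rceil+4q$, where $c_0$ is a large absolute constant. If $r\ge10D$, a $\rho$-dense fractional plan of length $m$ can be converted into a valid plan with makespan at most $(1+\delta)m+5D$, in time polynomial in $D$ and the input size.*

*Proof.* We first smooth the plan. Insert an idle step after every $1/\delta$ steps, and $4D$ more idle steps at a time when the core is largest. Call the result $y_0,\dots,y_{m'}$, and extend it constantly in both directions. Put
$$\bar y_t=\frac1D\sum_{k=0}^{D-1}y_{t-k}\qquad(0\le t\le m'+D).$$
This is a fractional plan from $\mathbf 1_S$ to $\mathbf 1_T$ within the claimed length, and $|\bar y_{t+1}(v)-\bar y_t(v)|\le1/D$ for all $v$.

Consider every integer $i$ with $[(i-2)D,(i+2)D]\subseteq[D,m'-D]$. Because of the $4D$ idle steps, the cores of $y$ are monotone on this interval. Let $K_i$ be the smallest of them. During $[(i-1)D,(i+2)D]$, two properties hold:

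- The support of $\bar y_t$ is within distance $4D+1$ of $K_i$.
- In each step, the mass at every vertex of $K_i$ exceeds its outflow by at least $\delta\rho/3$. This is because at least $\delta D/3$ of the averaged steps are idle.

Next we concentrate mass on a sparse set of vertices. If $|K_i|<D$, do nothing for index $i$. Otherwise, take a maximal subset of $K_i$ with pairwise distances greater than $3D$. Around each of its vertices choose a connected *patch* of $D$ vertices of $K_i$. Patches of the same index are more than $D$ apart, so any patch meets at most one patch of each index. Processing the indices in increasing order, choose in each patch an *anchor* that is not an anchor of index $i-1$ or $i-2$.

For an anchor $u$ of index $i$, let $\mu_{i,u}$ be the uniform probability distribution on its patch minus all anchors of indices $i-2,\dots,i+2$. Its support has at least $D-5$ vertices. Let $\gamma_i(t)$ equal $1$ on $[iD,(i+1)D]$, equal $0$ outside $((i-1)D,(i+2)D)$, and be linear in between. For every such $i$ and $u$, add to $\bar y_t$ the term
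$$\gamma_i(t)\,(1-\bar y_t(u))\,(\mathbf 1_u-\mu_{i,u}).$$
While $\gamma_i(t)>0$, no other term affects $u$. Thus no value exceeds $1$, and $u$ has mass $1$ throughout $[iD,(i+1)D]$. Each vertex loses $O(1/D)$ mass. Each coefficient changes by at most $2/D$ per step, so the changes are realized by flows inside the patches with total load $O(1/D)$. For large $c_0$, the reserve $\delta\rho/3$ covers both amounts. We obtain a fractional plan $y'$.

By flow integrality, we can compute a plan with $\lfloor y'_t\rfloor\le\mathbf 1_{Q_t}\le\lceil y'_t\rceil$ for all $t$. Note that $Q_t$ lies in the support of $\bar y_t$. Let $t\in[iD,(i+1)D]$. If $|K_i|<D$, any two vertices of $Q_t$ are within distance $10D$. Otherwise, every vertex of $K_i$ is within $4D$ of an anchor of index $i$. These anchors are occupied and $(8D+1)$-connected, and every agent is within $8D+1$ of one of them. All remaining times are within $4D$ of an end of the plan, where configurations are $(q+8D)$-connected. ∎

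Our last tool uses the following case of Bansal (2019, Theorem 1.2). An *iterated rounding* procedure moves a point $z\in[0,1]^I$, freezing coordinates that reach $0$ or $1$. In each iteration it specifies linear forms that must stay constant. Suppose their number is always at most half the number of fractional coordinates. Then a randomized polynomial-time algorithm returns a set $J\subseteq I$ such that $\mathbf 1_J$ satisfies the guarantees of the procedure. Moreover, every linear function of $\mathbf 1_J$ obeys Bernstein's inequality around its value at $z$, up to an absolute constant factor in the exponent.

**Lemma 4.** *Let $z\in[0,1]^I$ with $|I|\le|V|^2$. Let $A$ be a nonnegative matrix with columns indexed by $I$ and column sums at most $1$. For $v\in V$, let $I_v\subseteq I$ satisfy $z(I_v)\le\mu$. In expected polynomial time we can find $J\subseteq I$ such that:*

1. *any consecutive entries of $A(\mathbf 1_J-z)$ sum to $O(\log|V|)$;*
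2. *$|J\cap I_v|\le z(I_v)+O(\sqrt{\mu\log|V|}+\log|V|)$ for every $v$.*

*Proof.* Round in phases. A phase that starts with $m$ fractional coordinates ends when fewer than $m/2$ remain. The *weight* of a prefix of rows is the sum of its entries in those $m$ columns. For each integer $k\ge1$, keep constant the sum of the shortest prefix of weight at least $4k$, if there is one. This imposes at most $m/4$ constraints.

Every prefix exceeds a constrained or empty prefix by weight less than $4$, so its sum changes by less than $4$ during the phase. There are $O(\log|V|)$ phases, which gives the first property. Bernstein's inequality and a union bound give the second with probability at least $1/2$. Repeat until it holds. ∎

### 4.2 Construction

Compute an optimal unconstrained plan. If $\tau\le r-q$, it is already valid. If $3qn\le\tau$, Lemma 2 gives makespan at most $2\tau$. We may therefore assume $\tau>r/2$ and $n>\tau/(3q)$.

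**Parameters.** Choose $\delta=\Theta(\varepsilon)$ sufficiently small, with $1/\delta$ an integer. Put
$$\alpha=1-6\delta,\qquad L=\lceil(1+\delta)(\tau+1)\rceil,\qquad b=\Big\lfloor\frac{c_1\delta^3L}{q\Delta}\Big\rfloor,\qquad \frac1\rho=\Big\lceil\frac{q\Delta^2\log|V|}{c_2\delta^4}\Big\rceil,$$
$$\pi=\frac{\alpha}{\rho L},\qquad \eta=\frac{\rho\pi b}{4}=\frac{\alpha b}{4L},\qquad F=\rho L\log|V|.$$
Here $\rho$ will be the density of a chain, $\pi$ the sampling rate, and $F$ the scale of the sampling error.

Choose the absolute constant $c_1$ small, then $c_2$ small, and finally $c$ large. Then $\pi\le1$, $1\le b\le n$, $\rho\le\eta\le\delta$, and
$$q\Delta b\ll\delta^3L,\qquad q\Delta\eta\ll\delta^3,\qquad \Delta F\ll\delta\eta L\le\delta b,\qquad \log|V|\ll\delta\pi b.\tag{1}$$
The symbol $\ll$ means that the ratio is below any absolute constant we need.

**Networks.** Apply Lemma 1 with parameter $b$ to $S$, to $T$, and to $V$ (with $q=1$ in the last case). Call the resulting groups *$S$-groups*, *$T$-groups* and *blocks*. A block is *$S$-rich* if at least half of its vertices lie in $S$. The *network* $N_S$ is the union of the hulls of all $S$-groups and all $S$-rich blocks. It is connected, and we fix a preorder on it for tree routing. Define $N_T$ symmetrically.

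**Items.** Pad the unconstrained plan with waiting steps until it has $L$ configurations. Suppose agent $a$ starts at $s_a$, ends at $t_a$, and visits the vertex set $P_a$. For $v\in P_a$, let $w_a(v)$ be the number of configurations in which $a$ occupies $v$, minus one. Put $w_a=0$ elsewhere. Then
$$|P_a|+|w_a|=L,\qquad |w_a|\ge\delta L/2,\qquad \sum_a(\mathbf 1_{P_a}+w_a)\le L.\tag{2}$$

An *item* is a pair $j=(a,v_j)$ with $w_a(v_j)>0$. It inherits $s_j,t_j,P_j,w_j$ from $a$, and has value $z_j=\pi w_a(v_j)/|w_a|$. Its *route* is a list of vertices, called *cells*:

1. The *path cells* are the vertices of $P_j$, in order of first visit.
2. The *extra cells* follow. They list the hulls of the $S$-group of $s_j$, the $T$-group of $t_j$, the block of $s_j$ and the block of $t_j$, and then $1/\delta$ copies of the hull of the block of $v_j$.

We order each hull so that every cell after $s_j$ is equal or adjacent to an earlier cell, its *parent*. The cells thus form a tree rooted at $s_j$. By (1), there are at most $\delta L$ extra cells. Let $\ell_j$ be $L$ plus the number of extra cells outside $S$. Then $\ell_j\le M:=\lfloor(1+\delta)L\rfloor$.

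A selected item will place mass $\rho$ along its route. It will also deliver a *cargo* of mass $\rho|w_j|$, which represents the agent's waiting time and repeated visits.

**Sampling.** For a set $J$ of items, define
$$\lambda=\rho\sum_{j\in J}\mathbf 1_{P_j},\qquad \omega=\rho\sum_{j\in J}|w_j|\mathbf 1_{v_j},\qquad \sigma=\rho\sum_{j\in J}\ell_j\mathbf 1_{s_j},\qquad \kappa=\sum_{j\in J}\mathbf 1_{s_j}.$$
A bar denotes the corresponding sum over all items, weighted by $z$. By (2),
$$\bar\lambda+\bar\omega\le\alpha,\qquad \alpha\mathbf 1_S\le\bar\sigma\le(\alpha+\delta)\mathbf 1_S,\qquad \bar\kappa=\pi\mathbf 1_S.\tag{3}$$

**Claim 1.** *We can find $J$ satisfying the following statements, together with their counterparts for $T$ in the reversed plan.*

- *(a) $\lambda\le\bar\lambda+\delta$.*
- *(b) The functions $\sigma-\bar\sigma$, $(\lambda-\bar\lambda)|_S$, $(\omega-\bar\omega)|_{N_S}$ and $\rho L(\kappa-\bar\kappa)$ have prefix sums $O(F)$ along $N_S$.*
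- *(c) $(\omega-\bar\omega)(Z\setminus N_S)=O(F)$ for every block $Z$.*
- *(d) $\kappa(Z)\le4\pi b$ for every $S$-group or block $Z$, and $\kappa(Z)\ge\pi b/4$ for every $S$-group or $S$-rich block $Z$.*
- *(e) Every block contains $v_j$ for at most $7\pi b/\delta$ items $j\in J$.*

*Proof.* Statements (b)–(e) concern a constant number of families of nonnegative linear forms in $\mathbf 1_J$. Divide those in (b) and (c) by $\rho L$. Each item then contributes $O(1)$ in total to each family. Stack the families into one matrix, rescale it by a constant, and apply Lemma 4. This gives (b) and (c).

The counts in (d) and (e) have error $O(\log|V|)\ll\pi b$. At $z$, they are respectively at most $3\pi b$, at least $\pi b/2$, and, by (2), at most $6\pi b/\delta$. For (a), take $I_v=\{j:v\in P_j\}$ and $\mu=1/\rho$. The error in $\lambda(v)$ is $O(\sqrt{\rho\log|V|})\le\delta$. ∎

From now on, all items belong to $J$. Let $\lambda^+(v)$ be $\rho$ times the number of extra cells at $v$ over all their routes, and put $g=\lambda+\lambda^+$. Statements (d) and (e), together with Lemma 1, give
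$$\lambda^+=O(q\Delta\eta/\delta^2)\le\delta,\qquad \lambda^+\ge\eta\ \text{ on }N_S\cup N_T.\tag{4}$$

**Cargo.** A cargo may be far too large to stay at $v_j$, so we spread it out. To *adjust a function $y\ge0$ over $U$ to total $m\ge0$* means to scale it down if $|y|>m$, and otherwise to add the missing mass uniformly on $U$. The change in $\ell_1$-norm equals the difference of the totals.

Call item $j$ *pooled* if $v_j\in N_S$. Let $\omega'$ be $\bar\omega|_{N_S}$ adjusted over $S$ to total $\omega(N_S)$. By (b) and tree routing, a flow $f$ in $N_S$ with load $O(\Delta F)$ carries $\omega|_{N_S}$ to $\omega'$. Decompose it into paths and share these among the pooled items. This writes $f=\sum_jf_j$, where $f_j$ carries $\rho|w_j|\mathbf 1_{v_j}$ to a function $\nu_j\ge0$, and these $\nu_j$ sum to $\omega'$.

If $j$ is not pooled, the block of $v_j$ is not $S$-rich. For each such block $Z$, adjust $\bar\omega|_{Z\setminus N_S}$ over $Z\setminus S$ to total $\omega(Z\setminus N_S)$. Divide the result proportionally among the non-pooled items with $v_j\in Z$. This defines $\nu_j$ with $|\nu_j|=\rho|w_j|$ for these items too.

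Let $\nu=\sum_j\nu_j$. We have $n\ge b$, $|Z\setminus S|\ge b/2$ and $F\ll\delta b$, and non-pooled cargo avoids $S$. Hence
$$\nu\le\bar\omega+O(F/b)\le\bar\omega+\delta,\qquad \|(\nu-\bar\omega)|_S\|_1=O(F).\tag{5}$$

**Emission.** We now decide how much mass each vertex of $S$ gives up. By (3), the function $\bar\sigma-(\bar\lambda+\bar\omega)|_S$ is nonnegative. Adjust it over $S$ to total $|\sigma|-(\lambda+\nu)(S)$, which is nonnegative because $|\sigma|\ge|\lambda|+|\nu|$. Add $(\lambda+\nu)|_S$, and call the result $e$.

By (b) and (5), the adjustment has size $O(F)$. Up to this adjustment, $e$ equals $\bar\sigma+(\lambda-\bar\lambda)|_S+(\nu-\bar\omega)|_S$. Therefore $\sigma-e$ has total zero and prefix sums $O(F)$. By (a), (3) and (5), we also have
$$(\lambda+\nu)|_S\le e\le\alpha+3\delta=1-3\delta.\tag{6}$$
The first inequality says that each vertex of $S$ gives up at least as much as it will receive. This is what keeps a fully occupied region from overflowing.

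**Stage 1: laying the network.** Let $h(v)$ be the number of hulls of $S$-groups containing $v$. In the first $2q$ steps, each $s\in S$ places mass $\eta$ on the vertices of its piece, one vertex per step. If a hull has a further piece, one member with an adjacent piece then fills it in the same way. Vertices of $S$ are skipped, and mass travels through the vertices already handled. Outside $S$, the mass is now $\eta h$.

Next come $3b$ rounds. In each round, every item starting in an $S$-rich block places mass $\rho$ on the next vertex of that block's hull. The hull is listed in a connected order from $s_j$, and vertices of $S$ are again skipped. The mass is collected evenly from the $S$-group of $s_j$ through the group's hull, and then travels through the earlier vertices of the list. By (d), the collection has load at most $4\pi b\rho h=16\eta h$. We split each round into $16$ equal steps.

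Outside $S$, every outflow is covered by mass placed earlier. Every step has load at most $\lambda^+\le\delta$, and each vertex of $S$ loses at most $(2q+48)\eta\le\delta$ in total. Thus Stage 1 is a fractional plan of length $2q+48b\le\delta L$. Its last state $x^\circ$ is supported on $N_S$ and satisfies
$$1-\delta\le x^\circ\le1\ \text{ on }S,\qquad \eta\le x^\circ\le\lambda^+\le\delta\ \text{ on }N_S\setminus S.\tag{7}$$

**Stage 2: extending the chains.** This stage has $M$ steps, and its states are indexed by $\theta=0,1/M,\dots,1$. The *entries* of item $j$ are its cells, followed by its cargo. Give entry $k$ the *price*
$$p_k(\theta)=\begin{cases}1&\text{for a cell outside }S,\\ \theta&\text{for a path cell in }S,\\ 0&\text{for an extra cell in }S,\\ \theta|w_j|&\text{for the cargo.}\end{cases}$$
The prices sum to at least $\theta\ell_j$, with equality at $\theta=1$. The item spends a budget of $\theta\ell_j$ on its entries in order, so entry $k$ receives
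$$\varphi_k(\theta)=\min\Big\{p_k(\theta),\ \max\Big\{0,\ \theta\ell_j-\sum_{i<k}p_i(\theta)\Big\}\Big\}.$$
The slopes of the prices sum to at most $\ell_j$, so each $\varphi_k$ is nondecreasing. Let $\Phi_\theta(v)$ be $\rho$ times the sum of $\varphi_k(\theta)$ over all cells at $v$ of all items. Let $\psi_j(\theta)\le\theta$ be the amount received by the cargo entry of $j$, divided by $|w_j|$. The state at time $\theta$ is
$$x_\theta=x^\circ-\theta e+\Phi_\theta+\sum_j\psi_j(\theta)\nu_j.$$
The stage starts at $x^\circ$ and ends at
$$x^S=x^\circ-e+\lambda+\lambda^+|_{V\setminus S}+\nu.$$

**Stage 3: joining the two halves.** Perform the same construction from $T$, using the reversed unconstrained plan and the same set $J$. It ends at a state $x^T$. The functions $\lambda,\lambda^+,\omega$ and $g$ are the same on both sides.

The complete fractional plan runs Stages 1 and 2 from $S$, interpolates linearly from $x^S$ to $x^T$, and runs the stages for $T$ backward.

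### 4.3 Correctness

**Claim 2.** *Stage 2 is a fractional plan, and $x^S\ge g$.*

*Proof.* On $S$ we have $\Phi_\theta\le\theta\lambda$. Hence (6) gives $x_\theta\le1-\theta e+\theta(\lambda+\nu)\le1$. Outside $S$, statement (a) and (3)–(7) give
$$x_\theta\le\delta+\lambda+\lambda^++\nu\le\alpha+4\delta\le1.$$

The step from $\theta$ to $\theta'=\theta+1/M$ is the effect of the sum of three flows.

1. Tree routing in $N_S$ carries $e/M$ to $\sigma/M$. This supplies item $j$ with mass $\rho\ell_j/M\le\rho$ at $s_j$.
2. Each item carries this mass along its tree of cells to the entries that grow. Non-pooled cargo goes to its final positions, which are cells of the route. Pooled cargo goes to $v_j$.
3. Each pooled item applies the flow $(\psi_j(\theta')-\psi_j(\theta))f_j$.

The coefficient in the third flow is at most $1/|w_j|\le2/(\delta L)$. By (1), the first and third flows have total load $O(\Delta F/(\delta L))\le\eta$. Both stay inside $N_S$.

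For the second flow, suppose that some mass leaves cell $k$. Then a later entry grows, so $\varphi_k(\theta')=p_k(\theta')$. The mass leaving the cell is therefore at most
$$\rho\big(1-(\varphi_k(\theta')-\varphi_k(\theta))\big)\le\rho\big(\varphi_k(\theta)+1-p_k(\theta)\big).$$

Outside $S$, all cells have price $1$. The total outflow there is at most $\Phi_\theta+\eta\mathbf 1_{N_S}\le x_\theta$. On $S$, the total outflow is at most
$$\Phi_\theta+(1-\theta)\lambda+\lambda^++\eta\ \le\ \Phi_\theta+(1-\theta)e+2\delta\ \le\ \Phi_\theta+1-\delta-\theta e\ \le\ x_\theta,$$
by (4), (6) and (7). In particular, $x_\theta\ge0$.

Finally, $x^S\ge g$ is immediate outside $S$. On $S$, it follows from $x^\circ-e\ge2\delta\ge\lambda^+$. ∎

**Claim 3.** *Stage 3 can be performed in $O(\delta L)$ steps.*

*Proof.* Call a function *cheap* if it is the effect of a flow with load at most $O(\delta L)\,g$. Negatives and sums of boundedly many cheap functions are cheap. By (1) and (4), the effect of a flow in $N_S$ with load $O(\Delta F)$ is cheap.

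Put $k=n/|J|$. By (b), $|J|=\pi n+O(\log|V|)$, so (1) gives $k=(1+O(\delta))\rho L$. We have the identity
$$\begin{aligned}x^S={}&\lambda+\omega+(k-\rho L)\kappa\\&+(x^\circ-\mathbf 1_S)+(\sigma-e)+(\nu-\omega)+\big(\lambda^+|_{V\setminus S}-\sigma+\rho L\kappa\big)+(\mathbf 1_S-k\kappa).\end{aligned}$$
Each of the five terms on the second line is cheap:

1. Stage 1 has at most $\delta L$ steps, each with load at most $g$.
2. The function $\sigma-e$ is handled by tree routing.
3. Pooled cargo is moved by $f$. Every other item moves mass at most $\rho L$ within the hull of the block of $v_j$. Its $1/\delta$ copies of that hull contribute $\rho/\delta$ to $g$ there.
4. Item $j$ moves mass $\rho(\ell_j-L)\le\rho\delta L$ from $s_j$ along its own route.
5. On a prefix containing $i$ vertices of $S$, the sum of $\kappa$ is $\pi i+O(\log|V|)=i/k+O(\log|V|)$. Thus $\mathbf 1_S-k\kappa$ has total zero and prefix sums $O(F)$, and tree routing applies.

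The same argument applies to $x^T$. Up to a cheap function, $x^T-x^S$ therefore equals
$$(k-\rho L)\sum_j(\mathbf 1_{t_j}-\mathbf 1_{s_j}).$$
This is cheap as well, since each item moves mass $O(\delta\rho L)$ within $P_j$.

Divide the resulting flow into $O(\delta L)$ equal parts, each with load at most $g$. By Claim 2, every interpolated state lies between $g$ and $1$. Hence each part is a feasible step. ∎

**Claim 4.** *The complete fractional plan is $\rho$-dense.*

*Proof.* At time $2q$, take the union of the hulls of the $S$-groups as the core. After each round of Stage 1, add the vertices handled in that round. At the end of this stage, the core is $N_S$.

In Stage 2, add every cell $k$ with $\theta\ell_j\ge\sum_{i\le k}p_i(\theta)$. These cells form a growing prefix of each route, so the core stays connected. Core vertices outside $S$ have mass at least $\rho$, and vertices of $S$ have mass at least $2\delta$. Only the next cell of a route can hold mass outside the core, and that cell is adjacent to the core. Cargo is delivered only after the whole route has joined the core.

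Throughout Stage 3, the core is the support of $g$, which is the set of all cells. It is also the support of the state. The second half of the plan is symmetric. ∎

The fractional plan has length at most $2(\delta L+M)+O(\delta L)=(2+O(\delta))\tau$. In Lemma 3 we have $D=O(\delta^{-5}\Delta^2q\log|V|)$. For large $c$, this is at most $\delta r/10\le\delta\tau$. The lemma gives a valid plan with makespan $(2+O(\delta))\tau\le(2+\varepsilon)\tau$. Every step of the construction takes polynomial time, except the sampling, which takes expected polynomial time. This proves Theorem 1. ∎

## 5 Proof of Theorem 2

We reduce from the same restriction of SAT as Suzuki and Okumura (2026b): every clause has three literals and every literal occurs exactly twice. This restriction is NP-complete (Darmann and Döcker 2021). Let $\phi$ be such a formula with $k\ge2$ variables. Given $r\ge20$, put $\tau=\lceil2r/\varepsilon\rceil$ and $B=7\tau$. The unconstrained optimum will indeed be $\tau$.

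### 5.1 Construction

**Cross-section.** We first build a tree $H$ of maximum degree $3$. Its *spine* is a path with one vertex per literal. From each spine vertex hangs a *literal path* of $B$ vertices. From the far end of each literal path hang two *occurrence paths* of $B$ vertices, one for each occurrence of that literal. A variable owns its two literal paths, and a clause owns its three occurrence paths. Color the edges of $H$ properly with colors $0,1,2$.

**Lanes and rungs.** Each vertex $u$ of $H$ becomes a *lane* of $G$, which is a path $(u,3),\dots,(u,\tau-3)$. The second coordinate is the *level*. For each edge $uu'$ and each level $i$ congruent to its color modulo $3$, join $(u,i)$ and $(u',i)$ by a *rung*, which is a path of length $r-4$. All vertices of this rung have level $i$.

**Agents.** Each variable and each clause has $B$ agents. Its $i$-th agent is given access to the lanes of the $i$-th vertices of the paths it owns. Each spine vertex has one agent, with access to that vertex's lane.

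Every agent has a start vertex at level $0$. This vertex is joined to the beginnings of the agent's at most three lanes by a private tree of depth $3$, whose root has one child and whose other vertices have at most two children. Levels in this tree are depths. Target vertices at level $\tau$ are attached symmetrically. Join all start vertices into a path $S$, listing the agents of each variable and clause consecutively and in order. Join the target vertices into a path $T$ in the same way.

The graph has maximum degree $3$ and $O(k\tau^2r)$ vertices. Levels change by at most one along an edge, and all agents can advance one level per step. Hence the unconstrained optimum is $\tau$.

### 5.2 Correctness

We show that $\mathrm{OPT}_r\le2\tau-2r$ if and only if $\phi$ is satisfiable, and that in this case $\mathrm{OPT}_r=\tau$.

**If direction.** Fix a satisfying assignment. Send the agents of each variable through the lanes of its true literal. Send the agents of each clause through the lanes of an occurrence of a true literal. All agents advance one level per step.

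Together with the spine, the used lanes form a subtree of $H$. Agents in adjacent lanes are within two levels of a common rung, and hence within distance $r$. During the first two and last two steps, the configuration is $5$-connected. The plan is therefore valid.

**Only if direction.** Consider a valid plan with makespan at most $2\tau-2r$, and let $Q$ be its configuration at time $\tau-r$. Exactly $\tau-r$ steps have passed and at most $\tau-r$ remain. Thus every agent has level between $r$ and $\tau-r$. A path of length at most $r$ between two agents consequently uses only lanes and rungs.

Let $\widehat H$ be $H$ with every edge subdivided into $r-4$ edges. Collapse each lane to its vertex, and map each rung to its subdivided edge. The image of $Q$ is $r$-connected in $\widehat H$.

The *gadget* of a variable or clause consists of its agents' start and target vertices, their private trees, their lanes, and the rungs between those lanes. Give *position* $i$ to the vertices belonging to the $i$-th agent, and interpolate along rungs. Positions change by at most one per step, and a gadget can be entered or left only at position $1$ or $B$. Fewer than $\tau$ steps have passed, so $Q$ has two properties:

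- Every gadget still contains its agent that started at position $3\tau$.
- Positions strictly between $\tau$ and $6\tau$ in a gadget hold only that gadget's own agents.

Call a literal *supported* if at least $4\tau-1$ agents map into its literal path at positions strictly between $\tau$ and $6\tau$. A variable has only $7\tau<2(4\tau-1)$ agents, so at most one of its literals is supported. Choose an assignment that makes all supported literals true.

Every clause has an agent that maps into one of its occurrence paths, say for the literal $l$. The literal path of $l$ separates this agent in $\widehat H$ from an agent in the gadget of another variable. The part of this path between positions $\tau$ and $6\tau$ has length $5\tau(r-4)\ge4\tau r$. Crossing it with links of length at most $r$ requires at least $4\tau-1$ agents in its interior. Thus $l$ is supported, and the clause is satisfied.

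Since $2\tau-2r\ge(2-\varepsilon)\tau$, this proves the gap. The reduction is polynomial for every fixed $r\ge20$. It is also polynomial for $r=k^2$, which gives $r\ge|V|^{1/4}$ for all large $k$. This proves Theorem 2. ∎

### 5.3 Algorithmic consequences

**Corollary 1.** *Fix $\Delta\ge3$. Consider the instances of maximum degree at most $\Delta$ in which $S$ and $T$ are $q$-connected for some $q\le r/\log^2|V|$. For every fixed $0<\varepsilon<1$, this class has an expected polynomial-time $(2+\varepsilon)$-approximation, whereas $(2-\varepsilon)$-approximation is NP-hard. Over this class, $\limsup_{|V|\to\infty}\mathrm{OPT}_r/\tau=2$.*

*Proof.* Theorem 1 applies once $|V|$ exceeds a constant, and smaller instances can be solved exhaustively. The large instances of Theorem 2 with $r\ge|V|^{1/4}$ belong to the class. Those arising from unsatisfiable formulas give the lower bound on the ratio unconditionally. ∎

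**Corollary 2.** *For every feasible instance of $r$CUMAPF with maximum degree $\Delta$ and every $0<\varepsilon\le1$, one can compute in expected polynomial time a plan with makespan at most $(2+\varepsilon)\mathrm{OPT}_r$ whose configurations are $O(\varepsilon^{-6}\Delta^2r\log|V|)$-connected.*

*Proof.* Apply Theorem 1 with $q$ equal to the given range. ∎

Finally, some slack and some control of the degree are both necessary for a bound in terms of $\tau$.

**Proposition 1.** *For all $r\ge1$ and $n\ge3$, the following instances exist:*

1. *an instance on a cycle with $r$-connected $S$ and $T$, $\tau\le3$, and $\mathrm{OPT}_r\ge r\lfloor n/2\rfloor$;*
2. *an instance of maximum degree $n$ with $1$-connected $S$ and $T$, $\tau=2r+2$, and $\mathrm{OPT}_r\ge(n-1)/4$.*

*Proof.* For the first instance, place the agents at $0,r,\dots,(n-1)r$ on a cycle of length $nr+3$. Obtain $T$ by advancing the last $\lfloor n/2\rfloor$ agents by three. Every $r$-connected configuration has exactly one gap longer than $r$, and its length is at least $r+3$. Agents keep their cyclic order and gaps change by at most two per step. Hence the long gap always precedes the same agent. That agent must travel from position $0$ to position $-r\lfloor n/2\rfloor$.

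For the second instance, let $S$ and $T$ be stars with $n-1$ leaves. Join corresponding vertices by disjoint paths of length $2r+2$. Agents enter or leave a leaf-to-leaf path only through a center, so at most four such events occur per step. In a plan with makespan below $(n-1)/4$, some such path holds a single agent throughout. At the midpoint of the path, that agent is farther than $r$ from all others. ∎
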